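\documentclass[aps,pre,onecolumn,showkeys]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A universal resolution scale for modularity on nearest-neighbor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Point data are often clustered by linking each point to its $k$ nearest neighbors and optimizing the modularity $Q$ of the resulting network. We analyze this procedure for $n\to\infty$ independent points drawn from an almost everywhere continuous density on $\R^d$ or on a compact $d$-dimensional manifold, with $d\ge2$ and $k$ fixed above a constant $k_0(d)$. If the resolution parameter satisfies $n^{-1/d}\ll\gamma\ll n$, which includes the standard value $\gamma=1$, the effective number of modules is asymptotic to $m^\star=c\,(\gamma^dn)^{1/(d+1)}$ and $1-Q\sim(d+1)\gamma/m^\star$. The constant $c$ depends only on $d$ and $k$. To leading order both quantities are therefore the same for a featureless cloud and for well separated clusters, and each region receives modules in proportion to its number of points. The density reappears when $\gamma$ is of order $n^{-1/d}$. There, for continuous positive densities on $\R^d$, we identify the limit as a weighted minimal partition problem.
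\end{abstract}

\keywords{Networks, modularity, resolution limit, nearest-neighbor graphs}
\maketitle

\section{Introduction}

Community detection~\cite{review} was developed for networks that are observed directly, but it has also become a general tool for clustering data. Each data point is linked to its $k$ nearest neighbors, and the network is divided by optimizing the \textit{modularity} $Q$ of Newman and Girvan~\cite{NG}. In single-cell biology, for example, variants of this procedure are used to define cell populations~\cite{Levine}, although they have been observed to split homogeneous ones~\cite{Grabski}. One would like to know how much of the output is due to the data and how much to the method.

Fortunato and Barth\'elemy~\cite{FB} discovered that modularity has a scale of its own. The most modular connected network with $L$ links has $m=\sqrt L$ modules and $Q=1-2/m$, and smaller modules may be merged even when they are cliques. They concluded that the optimal partition reflects a balance between the two terms of $Q$, which need not have anything to do with the real communities. A resolution parameter $\gamma$~\cite{RB} moves the scale without removing it~\cite{Kumpula,LF}. These arguments compare selected pairs of partitions. They do not give the optimum for a general model of data.

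More is known for networks embedded in space. Cutting a $d$-dimensional lattice of $n$ nodes into boxes gives $1-Q$ of order $n^{-1/(d+1)}$~\cite{GSA}; see Refs.~\cite{MS,MSsurvey} for rigorous results and Ref.~\cite{MD} for simulations. Davis and Sethuraman~\cite{DS}, building on Ref.~\cite{GTS}, treated random geometric graphs of diverging degree. When the number of modules is bounded in advance, they proved that optimal partitions converge to solutions of a geometric problem which depends on the density of the points. Without that bound they showed that $Q\to1$. Limits of cuts in nearest-neighbor networks are known when $k$ diverges~\cite{MLH,GT}. For bounded degrees, surface energies have been derived in statistically homogeneous media~\cite{ACR,BP}.

In this paper we keep $k$ fixed, leave the number of modules free, and allow any almost everywhere continuous density on $\R^d$ or on a compact $d$-dimensional manifold. For $d\ge2$, $k\ge k_0(d)$ and $n^{-1/d}\ll\gamma\ll n$ we prove that the optimal partition obeys
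\begin{equation}
m\sim c\,(\gamma^dn)^{1/(d+1)},\qquad 1-Q\sim\frac{(d+1)\gamma}{m},
\label{eq:law}
\end{equation}
where $m$ is the effective number of modules and $c$ depends only on $d$ and $k$. Neither the density nor the shape of the manifold appears. To leading order, these two outputs of the method retain only the dimension of the distribution. The relation $Q=1-2/m$ of Ref.~\cite{FB} has the form of Eq.~(\ref{eq:law}) with $d=\gamma=1$.

Limits independent of the density are familiar for sums of local, scale-invariant quantities, such as the number of links~\cite{PY}. The modularity optimum is not such a sum. It is decided by a vanishing fraction of the links, and the optimization could place its boundaries exactly where the sample departs from a uniform one. The main step of our proof shows that nothing can be gained in this way to leading order.

Section~\ref{sec:mod} defines the model. Section~\ref{sec:foam} discusses an idealized problem in the continuum. In Section~\ref{sec:hom} we obtain the cost of a boundary when the points are uniform, and in Section~\ref{sec:uneven} we extend it to varying density and curved space. The main theorems are stated and proved in Section~\ref{sec:res}. Sections~\ref{sec:cons} and~\ref{sec:concl} contain consequences and conclusions.

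\section{Modularity}
\label{sec:mod}

Let $d\ge2$, and let $\cM$ be either $\R^d$ or a compact $d$-dimensional $C^1$ submanifold, without boundary, of a Euclidean space. Let $\rho$ be a probability density on $\cM$ that is continuous almost everywhere, and put $\sP(U)=\int_U\rho$. The density may vanish or be unbounded, and its support need not be connected. We draw $n$ independent points from $\rho$ and write $x\to y$ if $y$ is one of the $k$ points nearest to $x$ in Euclidean distance, breaking ties by index. We call $x$ the \textit{tail} and $y$ the \textit{head}. The network $G_n$ has one undirected link between $x$ and $y$ whenever $x\to y$ or $y\to x$.

Let $L$ be the number of links and $v(S)$ the total degree of the nodes in a set $S$. A link is \textit{cut} by a set or a partition if its ends are separated. The modularity of a partition into modules $S_1,S_2,\dots$ at resolution $\gamma$ is given by
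\begin{equation}
1-Q=\frac{\text{number of cut links}}{L}+\gamma\sum_s\left(\frac{v(S_s)}{2L}\right)^2 .
\label{eq:Q}
\end{equation}
Its maximum over all partitions is $Q_{max}$. A sequence of partitions is \textit{near-optimal} if $(1-Q)/(1-Q_{max})\to1$ in probability. At fixed $k$ the network has many tiny connected components, so the raw number of modules says little. We use instead the \textit{effective number of modules} in a region $U$,
\begin{equation}
m(U)=\frac{v(U)^2}{\sum_s v(S_s\cap U)^2},\qquad m=m(\cM),
\label{eq:m}
\end{equation}
which is the actual number when the pieces have equal total degree. Throughout, ``whp'' means with probability tending to one, and $C$ denotes constants that do not depend on $n$ or on the small parameter $\eps$.

We start with two deterministic facts. The second is a form of the separator theorem of Ref.~\cite{MTTV}, which we prove by the ball argument of Ref.~\cite{HP}.

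\begin{lemma}\label{lem:det}
There is $C=C(\cM,k)$ such that the following holds for the network of any finite subset of $\cM$.

(a) At most $C$ links have their head in a closed ball $\cB(z,r)$ and their tail outside $\cB(z,3r)$. In particular, taking $r=0$, the degrees are bounded.

(b) For $s\ge C$, any $n'$ nodes can be divided into parts of at most $s$ nodes with at most $Cn's^{-1/d}$ links between different parts.
\end{lemma}

\begin{pf}
(a) Cover space by finitely many cones with apex $z$, in each of which unit directions differ by at most $1/2$. If $x,x'$ lie in one cone and $3r<|x'-z|\le|x-z|$, then $|x-x'|\le|x-z|-|x'-z|/2<|x-z|-r$. So $x'$ is closer to $x$ than the ball is, and each cone contains at most $k$ of the tails.

(b) For $0<t\le1$, the part of $\cM$ in a ball of radius $r$ can be covered by $Ct^{-d}$ sets of diameter less than $tr$. (For compact $\cM$, use finitely many bi-Lipschitz charts.) While more than $s$ nodes remain, take a smallest ball $\cB(z,r)$ containing at least $\lfloor s/C_0\rfloor$ of them. By the covering property, $\cB(z,2r)$ contains at most $s$ of them if $C_0$ is large. Remove, as one part, those within a distance of $z$ chosen uniformly in $[r,2r]$.

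At most $Cs$ links can be cut in this step. At most $Ct^{-d}$ of them have length $tr$ or more: tails outside $\cB(z,6r)$ are covered by (a), and a set of diameter less than $tr$ contains at most $k$ tails of such links. A link of length $tr$ is cut with probability at most $\min(t,1)$. Some radius therefore cuts at most $C\int_0^1\min(s,t^{-d})\,dt\le Cs^{1-1/d}$ links. There are at most $Cn'/s$ steps.
\end{pf}

\section{The most modular foam}
\label{sec:foam}

If modules occupy large regions of space, the first term of Eq.~(\ref{eq:Q}) should measure the area of their boundaries and the second their squared volumes. We thus consider countable partitions $(E_s)$ of the cube $\Omega=(0,K)^d$ and define
\begin{equation}
\cF_t=\frac12\sum_s\Per(E_s;\Omega)+t\sum_s|E_s|^2,\qquad e_t(K)=K^{-d}\inf\cF_t .
\end{equation}
Here $t>0$, and $\Per(E;\Omega)=|\nabla 1_E|(\Omega)$ is the perimeter of $E$ inside $\Omega$~\cite{AFP}. The unit grid gives $e_1(K)\le d+1$, and the relative isoperimetric inequality gives $e_1(K)>0$. The value of $\cF_t$ is at least the sum of its values on disjoint subcubes, so $e_1(K')\ge(\lfloor K'/K\rfloor K/K')^de_1(K)$. Hence
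\begin{equation}
\kappa=\lim_{K\to\infty}e_1(K)=\sup_Ke_1(K)\in(0,d+1]
\end{equation}
exists and depends only on $d$. A dilation by $a=t^{1/(d+1)}$ shows that $e_t(K)=a\,e_1(aK)$, and therefore
\begin{equation}
\lim_{K\to\infty}e_t(K)=\kappa\,t^{1/(d+1)}.
\label{eq:scaling}
\end{equation}
Finding the best foam is a relative of Kelvin's problem, and we shall not need its solution. The dependence on $t$ in Eq.~(\ref{eq:scaling}) will be enough to separate the two terms of the modularity.

We also use the following theorem~\cite{BCG}: a finite partition of a cube into sets of finite perimeter is the $L^1$ limit of polyhedral partitions whose total interface areas converge to its own. By lower semicontinuity on open subsets, the areas weighted by a bounded continuous function then converge as well. A countable partition is first made finite by merging all cells of high index, which raises $\cF_t$ by arbitrarily little.

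\section{The homogeneous network}
\label{sec:hom}

Let $\cG$ be the $k$-nearest-neighbor network of a Poisson process $\Pi$ of unit intensity in $\R^d$, and let $\cC$ be the set of nodes in its infinite components. A function $g(x)$ of a node is \textit{stationary} if it depends only on the configuration as seen from $x$. We write $\langle g\rangle$ for its expected sum over the nodes in a unit cube. Degrees are bounded as in Lemma~\ref{lem:det}. The total length $\Lambda(x)$ of the links at $x$ has all moments, and whp all links meeting a cube of side $r$ are shorter than $\log r$. We set
\begin{equation}
\lambda=\tfrac12\langle\deg\rangle,\qquad \theta=\langle1_\cC\deg\rangle/(2\lambda).
\end{equation}
Thus $\lambda$ is the number of links per node and $\theta$ is the fraction of them in $\cC$.

We need some standard facts about the cubes of a grid. Two cubes \textit{touch} if they share a point. A \textit{chain} is a sequence of cubes in which consecutive ones share a face. An \textit{animal} is a finite set of cubes connected by touching, and the \textit{clusters} of a set of cubes are its components for the same relation.

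The \textit{hull} $\hat F$ of an animal $F$ consists of the cubes that no chain avoiding $F$ joins to infinity. It has the same diameter as $F$. The \textit{rim} consists of the cubes outside $\hat F$ that touch $F$. A cube outside $\hat F$ that touches $\hat F$ is in the rim, as one sees by changing one coordinate at a time. By a lemma of Kesten~\cite{Kesten,Timar}, any two cubes of the rim are joined by a chain in the rim.

Given finitely many animals, no two of which touch, call a cube \textit{free} if it lies in none of their hulls. The rim of a maximal hull $\hat F$ is free. Indeed, $F$ and the cubes touching it are connected by chains and avoid every other animal $F'$, so a rim cube in $\hat F'$ would force $\hat F\subsetneq\hat F'$. It follows that a curve of larger diameter than all the animals meets a free cube. It also follows that a chain between two free cubes can be \textit{rerouted} along rims so that it uses only free cubes.

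Finally, let the cubes carry random variables $\xi_B\ge0$ that are independent within each residue class of the grid modulo an integer $q_0$. For each $\eps>0$ there is $\Theta=\Theta(\eps,d,q_0)$ such that, if $\mathbb Ee^{\Theta\xi_B}\le2$ for all $B$, then
\begin{equation}
\Pr\Big[\text{some animal $F$ of $j$ cubes containing a given cube has }\sum_{B\in F}\xi_B\ge\eps j\Big]\le\eps^j .
\label{eq:animal}
\end{equation}
This is the usual bound for greedy lattice animals~\cite{CGGK}. There are at most $C^j$ animals, and H\"older's inequality gives $\mathbb E\exp(\Theta q_0^{-d}\sum_F\xi_B)\le2^j$ for each.

We now divide space into \textit{blocks} of side $M$. For a block $B$, we denote by $jB$ the concentric cube of side $jM$. A node is \textit{long} if its component has diameter at least $M$. The next lemma refines the known percolation of $\cG$ for large $k$~\cite{HM}. It is the only place where $k$ has to be large.

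\begin{lemma}\label{lem:block}
There is $k_0(d)$ such that, for $k\ge k_0(d)$ and a sequence of values $M\to\infty$, one can declare blocks \emph{good} or \emph{bad} with the following properties. The status of $B$ depends only on $\Pi\cap9B$, by the same rule for all blocks, and $B$ is good with probability tending to one as $M\to\infty$. If $B$ is good, then the links meeting $7B$ are shorter than $M/10$, and each node of $7B$ has $k+1$ others within distance $M$. Moreover, $B$ contains a long node, and any two long nodes of $3B$ are joined by a path inside $7B$.
\end{lemma}

\begin{pf}
Take a finer grid of \textit{sites} of side $a$. Call a site \textit{open} if it contains a point and at most $k$ points lie within $15a\sqrt d$ of its center. Any two points within $5a\sqrt d$ of that center are then linked, so a chain of open sites carries a path. Suppose the segment of a link $x\to y$ meets an open site at $w$, and let $z$ be a point of the site. If $|w-y|\le2a\sqrt d$, then $z$ is equal or linked to $y$. Otherwise $|x-z|<|x-y|$, and $z$ is equal or linked to $x$.

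Choose $a$ and then $k_0$ so large that Eq.~(\ref{eq:animal}), with $\eps=1/2$, applies to the indicator of closed sites. Let $M$ be a large multiple of $a$. Call $B$ good if every cube of side $M/(100d)$ in $9B$ contains at least $k+2$ points, and every cluster of closed sites meeting $7B$ has diameter below $M/10$. This event depends only on $\Pi\cap9B$, and its probability tends to one. The first condition gives the two bounds on distances, because for a link $x\to y$ the open ball of radius $|x-y|$ about $x$ contains at most $k$ points.

Define free sites with respect to the closed clusters meeting $7B$. Free sites in $7B$ are open. By rerouting, any two free sites meeting $4B$ are joined by a chain of open sites in $5B$. Every block of $3B$ contains a free site, so the points of those sites are long. From a long node $x$ of $3B$, follow a path until it reaches distance $M/2$ from $x$. It meets a free site on the way, and so it is joined to the points of that site inside $7B$.
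\end{pf}

From now on $k\ge k_0(d)$. For large $M$ the good blocks percolate, and therefore $\theta>0$. Let $S\subset\cC$. If $B$ is good and $S$ cuts no link in $7B$, the long nodes of $3B$ are all in $S$ or all outside it. We call this the \textit{side} of $B$. Two such blocks that touch have the same side.

\begin{lemma}\label{lem:cheap}
For every $\eps>0$ there is $\beta>0$ such that the following holds whp for a given cube of side $r\to\infty$. If $S\subset\cC$ cuts at most $\beta r^{d-1}$ links inside the cube, then $S$ or $\cC\setminus S$ has at most $\eps r^d$ nodes in it.
\end{lemma}

\begin{pf}
We use disjoint crossings, as in Ref.~\cite{KestenBook}. Fix a small $\eta$, and choose $M$ so that Eq.~(\ref{eq:animal}) applies to the indicator of bad blocks with $\eta$ in place of $\eps$. Take an array of $q^d$ blocks $B$, with $q\sim r/M$, for which $7B$ lies in the cube. Whp every animal of $j\ge q$ blocks in the array contains at least $(1-\eta)q$ good ones. By planar duality and Menger's theorem, each two-dimensional coordinate slice is then crossed in either direction by $(1-\eta)q$ disjoint chains of good blocks.

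For small $\beta$, at most $\eta^2q^{d-1}$ blocks have a cut link in $7B$. In each family of parallel slices, all but a fraction $\eta$ contain at most $\eta q$ of these blocks. In such a slice $(1-2\eta)q$ chains in each direction avoid them. Chains in different directions intersect, so all these chains have one side, and they cover a fraction at least $1-2\eta$ of the slice.

Resampling one coordinate of a uniformly chosen block thus gives two blocks with the same side with probability at least $1-5\eta$. Resampling the coordinates in turn, two independent blocks have the same side with probability at least $1-5d\eta$. One side therefore holds all but a fraction $5d\eta$ of the blocks. By the Cauchy--Schwarz inequality, whp the rest of the cube contains at most $C\sqrt\eta\,r^d$ nodes.
\end{pf}

We define the \textit{surface tension} of $\cG$ by
\begin{equation}
\sigma=\inf_\varphi\Big\langle\frac12\sum_{y\sim x}\big|\nu\cdot(y-x)+\varphi(y)-\varphi(x)\big|\Big\rangle ,
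\label{eq:sigma}
\end{equation}
where $y\sim x$ means that $y$ is linked to $x$, and $\varphi$ runs over bounded stationary functions. By isotropy, $\sigma$ does not depend on the unit vector $\nu$.

\begin{lemma}\label{lem:sigma}
(a) For every $\eps>0$ there is a stationary $\varphi$, bounded by a constant $b$ independent of $\nu$, with the following property. If $\Sigma$ is a convex polytope in $\nu^\perp$, then whp as $r\to\infty$ the set $\{x:\nu\cdot x+\varphi(x)>0\}$ cuts at most $(\sigma+\eps)|\Sigma|r^{d-1}$ links whose two ends project into $r\Sigma$.

(b) $0<\sigma<\infty$.

(c) There is a stationary flow $f(x,y)=-f(y,x)$ on the links, with $|f|\le1$ and $\sum_{y\sim x}f(x,y)=0$, whose current $J(x)=\frac12\sum_{y\sim x}f(x,y)(y-x)$ satisfies $\langle1_\cC J\rangle=\sigma\nu$.
\end{lemma}

\begin{pf}
(a) Take $\varphi$ within $\eps/2$ of the infimum, and rotate it for the other directions. Given $y-x$, $\varphi(x)$ and $\varphi(y)$, the link is cut when $x$ lies in a slab whose thickness is the absolute value in Eq.~(\ref{eq:sigma}). By Campbell's formula, the mean number of cut links per unit area is thus at most $\sigma+\eps/2$. The claim follows because $\Pi$ is ergodic under translations along $\nu^\perp$.

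(b) The choice $\varphi=0$ shows that $\sigma<\infty$. The set in (a) divides the nodes of $\cC$ in a large centered cube into asymptotically equal halves, so Lemma~\ref{lem:cheap} gives $\sigma>0$.

(c) Give the stationary antisymmetric functions on links the norm $\langle\frac12\sum_{y\sim x}|g(x,y)|\rangle$. For a vector $w$, the function $w\cdot(y-x)$ is at distance $\sigma|w|$ from the subspace of gradients $\varphi(y)-\varphi(x)$. The Hahn--Banach theorem gives $f$ with $|f|\le1$ that annihilates the gradients and has $\langle J\rangle\cdot\nu=\sigma$. By stationarity, the annihilation reads $\langle\varphi(x)\sum_yf(x,y)\rangle=0$ for all $\varphi$, so $f$ is conserved at each node. Since $\langle J\rangle\cdot w\le\sigma|w|$ for all $w$, we have $\langle J\rangle=\sigma\nu$. By conservation $J$ sums to zero over each finite component, so these components do not contribute to $\langle J\rangle$.
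\end{pf}

The flow shows that no boundary, however irregular, costs less than $\sigma$ per unit area. To state this we shrink space by a factor $r$, and give each node of $\cC$ the mass $\deg(x)/(2\theta\lambda r^d)$. We shall use only countably many statements that hold in probability. These are Lemma~\ref{lem:cheap}, the bound on link lengths, and the ergodic theorem for $1_\cC\deg$, $\Lambda^2$ and $1_\cC J$, taken for rational cubes, rational $\eps$ and a countable dense set of directions $\nu$. Along a subsequence they all hold almost surely, and we fix such a realization.

\begin{lemma}\label{lem:liminf}
Let $D$ be the open unit cube. Suppose that $S_r\subset\cC$ cuts $b_r=O(r^{d-1})$ links inside a concentric cube of side $1-o(1)$, and that the mass of $S_r$ converges weakly on $D$ to $u\,dx$. Then $u=1_E$ for a set $E$, and $\sigma\Per(E;D)\le\liminf r^{1-d}b_r$.
\end{lemma}

\begin{pf}
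The mass of $\cC$ converges to Lebesgue measure. Divide $D$ into $q^d$ cubes. Lemma~\ref{lem:cheap} applies to all but $O(q^{d-1}/\beta)$ of them, and on each cube where it applies the mean of $u$ is within $C\eps$ of $0$ or $1$. Letting $q\to\infty$ and then $\eps\to0$ gives $u=1_E$.

Let $\zeta$ be smooth with compact support in $D$. Since $f$ is conserved,
\begin{equation}
\sum_{x\in S_r}\sum_{y\sim x}f(x,y)\frac{\zeta(y/r)+\zeta(x/r)}2=\sum_{x\in S_r}\sum_{y\sim x}f(x,y)\frac{\zeta(y/r)-\zeta(x/r)}2 .
\label{eq:flux}
\end{equation}
The right side is $r^{-1}\sum_{x\in S_r}J(x)\cdot\nabla\zeta(x/r)+O(r^{d-2})$. If $E'$ is a finite union of rational cubes, the mass of the symmetric difference of $S_r$ and $E'$ tends to $|E\triangle E'|$. Since $|J|\le\Lambda$, the Cauchy--Schwarz inequality allows us to replace $S_r$ by $E'$ with an error $C|E\triangle E'|^{1/2}r^{d-1}$. The ergodic theorem then shows that $r^{1-d}$ times the right side tends to $\sigma\int_E\nu\cdot\nabla\zeta$.

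On the left of Eq.~(\ref{eq:flux}), the links inside $S_r$ cancel. Put a weight $r^{1-d}/2$ at each end of the $b_r$ cut links, and let $\Gamma$ be a weak limit of these measures along a subsequence that realizes the lower limit. We obtain $\sigma|\int_E\nu\cdot\nabla\zeta|\le\int|\zeta|\,d\Gamma$ for all $\zeta$ and a dense set of $\nu$. Hence $\sigma|\nabla1_E|\le\Gamma$.
\end{pf}

\section{Uneven samples}
\label{sec:uneven}

We now return to $G_n$, which we observe through a sequence of charts. A \textit{frame} consists of points $z_n\in\cM$, lengths $h_n$, numbers $\ell=\ell_n\to\infty$, maps $\pi_n$ into $\R^d$ with $\pi_n(z_n)=0$, and a continuous positive function $\varrho$ on $\R^d$. We require that, for each fixed $R$ and uniformly on $\cM\cap\cB(z_n,Rh_n)$,
\begin{equation}
|x-y|=(1+o(1))\,h_n|\pi_n(x)-\pi_n(y)|,
\end{equation}
and that the image of $n\rho$ on this set has density $\ell^d(\varrho+o(1))$, uniformly on $\cB(0,R/2)$. We identify nodes with their images.

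Fix $\omega=\omega_n\to\infty$ with $\omega\le\log\ell$, and let $V^*$ be the set of nodes whose component in $G_n$ has more than $\omega$ nodes. Each node of $V^*$ receives the \textit{mass} $\deg(x)/(2\theta\lambda\ell^d)$, and the other nodes receive none. We say that $S_n\to E$ if the mass of $S_n$ converges weakly to $\varrho1_E\,dx$. We also put
\begin{equation}
\Per_\varrho(E;\Omega)=\int_\Omega\varrho^{1-1/d}\,d|\nabla1_E| .
\end{equation}
The weight $\varrho^{1-1/d}$ is the one found for diverging $k$ in Refs.~\cite{MLH,GT}.

\begin{proposition}\label{prop}
Fix a frame. Every subsequence has a further subsequence along which (i) and (ii) hold almost surely.

(i) The mass converges weakly to $\varrho\,dx$, and $\ell^{-d}\sum_x\deg(x)\delta_x$, summed over all nodes, converges weakly to $2\lambda\varrho\,dx$.

(ii) Let $\Omega$ be open, with bounded total mass. Any sequence of partitions that cut $b_n=O(\ell^{d-1})$ links inside $\Omega$ has a subsequence along which the modules, numbered by decreasing mass in $\Omega$, converge in $\Omega$ to sets $E_1,E_2,\dots$. These sets partition $\Omega$ up to a null set, and $\frac\sigma2\sum_s\Per_\varrho(E_s;\Omega)\le\liminf\ell^{1-d}b_n$ along that subsequence.

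(iii) Let $E_1,\dots,E_j$ be disjoint bounded polyhedral sets, with complement $E_0$, and let $\eps>0$. Whp, by changing the assignment of nodes to these sets only within distance $o(1)$ of the interfaces, one obtains a partition that cuts at most $\ell^{d-1}\big[\frac\sigma2\sum_{s\ge0}\Per_\varrho(E_s;\R^d)+\eps\big]$ links. Nodes outside the chart are assigned to $E_0$.
\end{proposition}

\begin{pf}
\textit{Defects.} Let $\Pi^-\subset\Pi\subset\Pi^+$ be Poisson processes of intensities $1-\delta$, $1$ and $1+\delta$, with $\delta<1/2$. For $x\in\Pi^+$, let $r_j(x)$ be the distance to its $j$th neighbor in $\Pi^+$. Call $x$ \textit{sound} if $x$ and its $k$ nearest neighbors in $\Pi^+$ all belong to $\Pi^-$, and
\begin{equation}
(1+\delta)\,r_k(x)<r_{k+1}(x)\le M .
\end{equation}
Otherwise call $x$ a \textit{defect}. Consider any point set between $\Pi^-$ and $\Pi^+$, with ratios of distances distorted by at most a factor $1+\delta$. A sound node has the same $k$ nearest neighbors there as in $\Pi$. Any node $x$ has its $k$ nearest neighbors within its \textit{reach} $R(x)$, defined as twice the distance to its $k$th neighbor in $\Pi^-$.

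Let $\xi_B$ be the number of defects in $7B$, plus one if $B$ is bad for $\Pi$. It depends only on the points in $9B$. Call $B$ \textit{spoiled} if $\xi_B\ge1$. As $\delta\to0$, the only defects that survive are the nodes with $r_{k+1}>M$. Their number in $7B$ is bounded independently of $M$, and it is zero if $B$ is good. By dominated convergence, $\mathbb Ee^{\Theta\xi_B}\to1$ for every $\Theta$ if we let $\delta\to0$ and then $M\to\infty$.

Let $T$ be the set of nodes of $\Pi^+$ that lie in the hull of a cluster of spoiled blocks, or within reach of a defect. Add to $T$ every finite component of $\cG$ that has a node within reach of a defect or has more than $M$ nodes. The density of $T$ tends to zero in the same limit. For the hulls this follows from Eq.~(\ref{eq:animal}), which bounds the probability that a given block lies in one by $\sum_jj\eps^j$. For the rest it follows from the vanishing density of defects, the moments of $R$, and the fact that few nodes lie in very large finite components.

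Given a small $\eps$, we take $\varphi$ and $b$ from Lemma~\ref{lem:sigma}(a). We then fix $M$ and $\delta\le\eps$ so that Eq.~(\ref{eq:animal}) holds for $\xi_B$, the density of $T$ is at most $\eps$, and the mean sum of $R+b$ over the defects in a unit cube is at most $\eps$.

\textit{Coupling, and proof of (i).} Call an open rational cube $D$ with center $z$ \textit{admissible} if $|\varrho/\varrho(z)-1|\le\delta/2$ on the concentric ball $D^+$ of ten times its circumradius. Dilate by $\ell\varrho(z)^{1/d}$, so that $D$ has a side $r$ of order $\ell$. By Poissonization and thinning we can couple the sample with $\Pi^\pm$ so that whp it lies between them in $D^+$. For large $n$ the distortion there is below $1+\delta$. By Lemma~\ref{lem:det}(a), only $O(1)$ links enter $D$ from tails farther than half the radius of $D^+$. These affect a bounded number of the nodes considered below, and we disregard them.

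Whp, by Eq.~(\ref{eq:animal}),
\begin{equation}
\sum_{B\in F}\xi_B\le\eps|F|\quad\text{for every animal $F$ meeting $D^+$ with $|F|\ge\log^2r$},
\label{eq:large}
\end{equation}
and each block meeting $D^+$ contains at most $\log r$ points. We make such a coupling for each rational $\eps$ and each admissible cube. We then pass to a subsequence along which these events, the ergodic theorem for $T$ and for the degrees, and the statements needed for Lemma~\ref{lem:liminf} hold almost surely.

A node of $D$ outside $T$ has the same neighbors in $\cG$ and in $G_n$. If its component in $\cG$ is finite, that component has at most $M$ nodes and is also a component of $G_n$, so the node is not in $V^*$. If the node is in $\cC$, its block is free with respect to the spoiled clusters, which are small by Eq.~(\ref{eq:large}). Rerouting gives a chain of unspoiled blocks of diameter $\sqrt r$ starting from that block. By Lemma~\ref{lem:block} this chain carries a path of sound nodes, so the node is in $V^*$. Thus degrees agree outside $T$, and so do $\cC$ and $V^*$. Since $\eps$ is arbitrary, (i) follows.

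\textit{Repairing a cut.} Let $S$ be a set of nodes of $G_n$ that cuts $b_D=O(r^{d-1})$ links inside an admissible cube $D$. The set $S\cap\cC$ may cut as many as $\eps r^d$ links of $\cG$, far more than $b_D$, so we have to modify it.

Among the blocks with $9B\subset D$, call $B$ \textit{dirty} if it is spoiled or if $7B$ contains a link of $G_n$ cut by $S$. If $B$ is not dirty, all links of $\cG$ in $7B$ are uncut links of $G_n$, so $B$ has a side with respect to $S\cap\cC$. Let $D^-$ be $D$ without a margin of width $\sqrt r$. Consider the clusters of dirty blocks that have fewer than $\log^2r$ blocks and whose hulls meet $D^-$. The rim of each maximal hull among these is connected by chains and contains no dirty block, so it has a single side. We move all nodes of $\cC$ in the hull to that side, and call the resulting set $S'$. The rims themselves are not changed, because they are free.

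A link of $\cG$ leaving one of these hulls meets a good block of the rim. It is therefore short and ends in the rim. So $S'$ cuts no link with an end in one of the hulls. A link in $D^-$ cut by $S'$ is thus either a link of $G_n$ cut by $S$, or it ends at a defect in a dirty cluster of at least $\log^2r$ blocks.

By Eq.~(\ref{eq:large}), at most half of the blocks of such a large cluster are spoiled. The others have a cut link nearby, so the large clusters have at most $Cb_D$ blocks in total. By Eq.~(\ref{eq:large}) again, they contain at most $C\eps b_D$ defects. We conclude that
\begin{equation}
S'\text{ cuts at most }(1+C\eps)\,b_D\text{ links of $\cG$ inside }D^-,
\label{eq:repair}
\end{equation}
with $C$ depending only on $d$ and $k$. The hulls of clusters made only of spoiled blocks contain only nodes of $T$. There are $O(b_D)$ other hulls, each with a polylogarithmic number of nodes. Hence $S'$ and $S\cap\cC$ differ only on $T$ and on $o(r^d)$ further nodes.

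\textit{Proof of (ii).} First let $S_n$ be single sets cutting $b_n=O(\ell^{d-1})$ links inside $\Omega$, with masses converging to $u\varrho\,dx$. In each admissible cube $D\subset\Omega$, apply Lemma~\ref{lem:liminf} to weak limits of the repaired sets. We obtain a set $E'$ with $|u-1_{E'}|\le C\eps$ almost everywhere in $D$ and
\begin{equation}
\sigma\Per_\varrho(E';D)\le(1+C\eps)\liminf\ell^{1-d}b_D .
\label{eq:local}
\end{equation}
Admissible cubes cover $\Omega$ for every $\eps$, so $u=1_E$ for some $E$. For small $\eps$ this forces $E'=E\cap D$, so $E$ has locally finite perimeter. We sum Eq.~(\ref{eq:local}) over disjoint cubes of a fine rational grid, shifted so that its walls carry arbitrarily little of the perimeter in a given compact subset of $\Omega$. Exhausting $\Omega$ and letting $\eps\to0$ gives $\sigma\Per_\varrho(E;\Omega)\le\liminf\ell^{1-d}b_n$.

For partitions, a diagonal argument now gives disjoint limits $E_s$. The perimeter bound follows because each cut link is cut by exactly two modules. It remains to show that $E_0=\Omega\setminus\bigcup_sE_s$ is null. Let $s_n\to\infty$ so slowly that the union of the first $s_n$ modules converges to $\bigcup_sE_s$. The other modules have masses $O(1/s_n)$. Select each of them independently with probability $1/2$. The selected mass in any cube has variance $O(1/s_n)$, so for some sequence of selections it converges to $\frac12\varrho1_{E_0}dx$. A union of modules cuts at most $b_n$ links, so its limit must be an indicator. Hence $|E_0|=0$.

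\textit{Proof of (iii).} Divide the interfaces into finitely many convex pieces that meet only along their edges, each lying inside an admissible cube. In the coordinates of the frame, the links that concern us are whp shorter than $C\ell^{-1}\log\ell$, apart from $O(1)$ of them. There are $O(\ell^{d-4/3})$ nodes within distance $2\ell^{-2/3}$ of the edges, so the links at these nodes are negligible.

Near each piece, and farther than $\ell^{-2/3}$ from its edges, use the coupling of its cube, with the origin on the piece. Assign $x$ to one side or the other by the sign of $\nu\cdot x+\varphi(x)$, where $\varphi=0$ outside $\Pi$. Cut links with a sound tail belong to $\cG$, and Lemma~\ref{lem:sigma}(a) bounds them by $\sigma+\eps$ per unit of dilated area. A link whose tail $x$ is a defect can be cut only if $x$ is within $R(x)+b$ of the piece. By Campbell's formula and ergodicity there are at most $C\eps$ such links per unit area. The dilation multiplies areas by $\ell^{d-1}\varrho(z)^{1-1/d}$. Summing over the pieces and decreasing $\eps$ proves (iii).
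\end{pf}

\section{The resolution scale}
\label{sec:res}

The constants $\kappa$, $\lambda$, $\theta$ and $\sigma$ were defined without reference to $\cM$ or $\rho$. They combine into
\begin{equation}
c=c(d,k)=\frac{d+1}{\kappa}\left(\frac{\lambda^d}{\sigma^d\theta^2}\right)^{1/(d+1)},\qquad m^\star=c\,(\gamma^dn)^{1/(d+1)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $k\ge k_0(d)$ be fixed. Let $\rho$ be a fixed, almost everywhere continuous density on $\R^d$ or on a compact $d$-dimensional $C^1$ submanifold. Suppose that $\gamma n^{1/d}\to\infty$ and $\gamma/n\to0$. Then, in probability,
\begin{equation}
1-Q_{max}\sim(d+1)\,\gamma/m^\star .
\label{eq:Qmax}
\end{equation}
Moreover, every near-optimal sequence of partitions has the following properties, in probability.

(a) $m(U)\sim\sP(U)\,m^\star$ for every fixed Borel set $U$ with $\sP(U)>0$ and $\sP(\partial U)=0$. In particular $m\sim m^\star$.

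(b) For every $\omega_n\to\infty$, all but $o(n)$ nodes lie either in a connected component of at most $\omega_n$ nodes, or in a module whose number of nodes is between $n/(\omega_nm^\star)$ and $\omega_nn/m^\star$.
\end{theorem}

\begin{pf}
Define $\ell$ and $N$ by
\begin{equation}
\ell^{d+1}=\frac{\sigma n}{\gamma\lambda\theta^2},\qquad N=\frac n{\ell^d}=\frac{\kappa\theta^2}{d+1}\,m^\star .
\end{equation}
The assumptions on $\gamma$ say exactly that $\ell\to\infty$ and $N\to\infty$. In (b) we may assume $\omega\le\log\ell$. For a partition and a region $U$, put
\begin{equation}
X(U)=\frac{\text{number of cut links inside }U}{\sigma\ell^{d-1}},\qquad Y(U)=\sum_s\left(\frac{v(S_s\cap U)}{2\theta\lambda\ell^d}\right)^2 ,
\end{equation}
and write $X,Y$ when $U=\cM$. Both are superadditive over disjoint regions, and Eq.~(\ref{eq:Q}) becomes
\begin{equation}
L(1-Q)=\sigma\ell^{d-1}\Big(X+\frac{\lambda n}L\,Y\Big).
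\label{eq:XY}
\end{equation}

\textit{Tiles.} Fix $\eps$, $K>1$ and a region $U$ with $\sP(\partial U)=0$. Choose a compact subset $U_0$ of the interior of $U$, with $\sP(U_0)\ge\sP(U)-\eps$, at whose points $\rho$ is continuous and positive. We may assume that it lies in finitely many disjoint open charts. Divide the charts into coordinate cubes whose side tends to zero but is much larger than $N^{-1/d}$, and keep those that meet $U_0$.

In each of these choose $z\in U_0$, project on the tangent space at $z$, and take $\ell(n\rho(z))^{-1/d}$ as the unit of length. The cubes of a grid of side $K$ that lie entirely in the projection define the \textit{tiles}. Each tile has probability $(1+o(1))K^d/N$, and together they have probability at least $\sP(U)-\eps-o(1)$.

Any choice of one tile for each $n$ gives a frame with $\varrho=1$. A statement that holds whp in every frame therefore holds whp uniformly over the tiles. By Markov's inequality, whp it then holds in all but a fraction $o(1)$ of them. Part (i) of Proposition~\ref{prop} and the bound on the degrees give in this way
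\begin{equation}
v(U)/n\to2\lambda\sP(U),\qquad L/n\to\lambda .
\label{eq:vol}
\end{equation}

\textit{Lower bound.} Fix $t>0$. By part (ii) and Fatou's lemma, the minimum of $X(W)+tY(W)$ over all partitions is at least $K^de_t(K)-o(1)$, in probability, for a tile $W$. We sum over the tiles, and let $K\to\infty$ and $\eps\to0$. By Eq.~(\ref{eq:scaling}), simultaneously for all partitions,
\begin{equation}
X(U)+tY(U)\ge\big[\kappa\,t^{1/(d+1)}\sP(U)-o(1)\big]N .
\label{eq:lower}
\end{equation}

\textit{Upper bound.} Take $U=\cM$, and choose a polyhedral partition of a cube of side $K-1$ with $\cF_1\le\kappa K^d+1$. Place it at the center of each tile, and use part (iii) in the tiles where its conclusion and that of part (i) hold. The outer faces add at most $2dK^{d-1}$ to the area. At most $(\eps+d/K+o(1))n$ nodes remain unassigned. We divide them into parts of at most $\ell^d$ nodes by Lemma~\ref{lem:det}(b), which adds at most $C(\eps+1/K)N$ to $X+Y$.

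Finally we make each component with at most $\omega$ nodes a module of its own. This cuts no further link, and these modules contribute $O(\omega N/\ell^d)=o(N)$ to $Y$. By part (i), the module left in a polyhedral cell $E_s$ contributes $|E_s|^2+o(1)$. Altogether $X+Y\le[\kappa+C(\eps+1/K)]N$ whp. With Eq.~(\ref{eq:lower}) this shows that $\min(X+Y)\sim\kappa N$. Equations~(\ref{eq:XY}) and~(\ref{eq:vol}) then give $1-Q_{max}\sim\kappa\sigma/(\lambda\ell)$, which is Eq.~(\ref{eq:Qmax}).

\textit{Proof of (a).} A near-optimal partition has $X+Y\le(\kappa+o(1))N$. By superadditivity and Eq.~(\ref{eq:lower}) for the complement of $U$, it has $X(U)+Y(U)\le(\kappa\sP(U)+o(1))N$. Subtracting this from Eq.~(\ref{eq:lower}) we find
\begin{equation}
(t-1)\,Y(U)/N\ge\kappa\big(t^{1/(d+1)}-1\big)\sP(U)-o(1)
\end{equation}
for every fixed $t$. Letting $t$ approach $1$ from above and from below gives $Y(U)/N\to\kappa\sP(U)/(d+1)$. Together with Eq.~(\ref{eq:vol}), this yields
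\begin{equation}
m(U)=\frac{v(U)^2}{(2\theta\lambda\ell^d)^2\,Y(U)}\sim\frac{(d+1)N}{\kappa\theta^2}\,\sP(U)=\sP(U)\,m^\star .
\end{equation}

\textit{Proof of (b).} The size $n/m^\star$ is a constant multiple of $\ell^d$. Since $Y=O(N)$, only $O(n/\omega)$ nodes lie in modules larger than $\omega n/m^\star$. For the small modules, take $K=2$ and a large constant $A$. Since $X=O(N)$, all but a fraction $C/A$ of the tiles have $X(W)\le A$. For such partitions, the limit sets of part (ii) fill the tile. Hence the modules with fewer than $n/(\omega m^\star)=o(\ell^d)$ nodes have total mass $o(1)$ in the tile, in probability and uniformly over these partitions. They therefore contain at most $C(\eps+1/A)n$ nodes of $V^*$ whp. Let $\eps\to0$ and $A\to\infty$.
\end{pf}

At the lower end of the range of $\gamma$ the modules are as large as the features of the density, and Proposition~\ref{prop} applies without any tiles. The next result is the analog, for fixed $k$ and an unrestricted number of modules, of a limit noted in Ref.~\cite{DS}.

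\begin{theorem}\label{thm:crit}
Let $d\ge2$ and $k\ge k_0(d)$ be fixed, let $\rho$ be continuous and positive on $\R^d$, and let $\gamma n^{1/d}\to\tau\in(0,\infty)$. Then, in probability,
\begin{equation}
n^{1/d}(1-Q_{max})\to\min_{(E_s)}\Big[\frac\sigma{2\lambda}\sum_s\Per_\rho(E_s;\R^d)+\tau\theta^2\sum_s\sP(E_s)^2\Big],
\label{eq:crit}
\end{equation}
where the minimum is over countable partitions of $\R^d$. Every subsequence has a further one along which, almost surely, the optimal partitions have limit points in the sense of Proposition~\ref{prop}(ii), and all these limit points are minimizers.
\end{theorem}

\begin{pf}
The identity map is a frame with $\ell=n^{1/d}$ and $\varrho=\rho$. By part (i) and the bound on the degrees, $L/n\to\lambda$. Take any partition of $\R^d$ for which the bracket is finite. Let $\Omega_R=(-R,R)^d$. By H\"older's inequality, the average of $\int_{\partial\Omega_{R'}}\rho^{1-1/d}$ over $R'\in[R,2R]$ is at most $C\,\sP(\Omega_R^c)^{1-1/d}$. We can therefore make the exterior of a suitable large cube a single cell at arbitrarily small cost. Inside the cube we approximate by a finite polyhedral partition, as in Section~\ref{sec:foam}. We apply part (iii) and separate the components with at most $\omega$ nodes. This bounds the left side of Eq.~(\ref{eq:crit}) by the infimum of the bracket plus $o(1)$.

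Optimal partitions thus cut $O(\ell^{d-1})$ links, and part (ii) applies with $\Omega=\R^d$. By Fatou's lemma, the bracket at a limit point is at most the lower limit of $n^{1/d}(1-Q_{max})$ along the corresponding subsequence. Hence the limit point is a minimizer, and Eq.~(\ref{eq:crit}) follows.
\end{pf}

\section{Consequences}
\label{sec:cons}

We keep the assumptions of Theorem~\ref{thm:main}. Consider three samples of the same size in $\R^d$. The first is uniform in a ball, the second is uniform on ten distant balls, and the third comes from a fixed mixture of Gaussians. The ratios of their effective numbers of modules tend to one, and so do the ratios of their values of $1-Q_{max}$. Each of the ten balls is divided into effectively $m^\star/10$ modules. More generally, by part (a), a region containing one percent of the points receives one percent of the modules, whether it is a sharp peak, a valley between two peaks, or a piece of a plateau.

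What the output does measure is the dimension. Combining the two laws removes all constants:
\begin{equation}
\frac{m\,(1-Q)}{\gamma}\to d+1 .
\end{equation}
The left side is computed from a single near-optimal partition, and the limit is the intrinsic dimension plus one, whatever the dimension of the surrounding space. Equivalently, the fraction of cut links is asymptotically $d$ times the second term of Eq.~(\ref{eq:Q}).

At $\gamma=1$, the modules that hold almost all nodes of the large components have about $L^{d/(d+1)}$ links. This is far above the value $\sqrt{2L}$ below which Ref.~\cite{FB} considers modules most suspect, and yet their size is set entirely by the quality function. Optimizing again inside each module, the check proposed there with due caution, gives no guidance on these networks. The modules of an optimal partition are connected. If one has $s$ nodes, Lemma~\ref{lem:det}(b) with parts of size $s^{d/(d+1)}$ shows that its own modularity is at least $1-Cs^{-1/(d+1)}$. Every large module will thus appear to have pronounced substructure.

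A change of resolution within the range of Theorem~\ref{thm:main} only multiplies $m$ by the factor $\gamma^{d/(d+1)}$. The situation is different when $\gamma$ is of order $n^{-1/d}$. The minimum in Eq.~(\ref{eq:crit}) is positive for each density, since it is attained. For an equal mixture of $j$ sufficiently distant Gaussians it is at most $2\tau/j$. It therefore depends on $\rho$, and the condition $\gamma n^{1/d}\to\infty$ in Theorem~\ref{thm:main} cannot be dropped. For the densities of Theorem~\ref{thm:crit}, lowering $\gamma$ in proportion to $n^{-1/d}$ as data are added keeps the modules macroscopic, whereas any fixed $\gamma$ eventually breaks up every cluster.

\section{Conclusions}
\label{sec:concl}

We have obtained the leading behavior of the modularity optimum on nearest-neighbor networks, in every dimension $d\ge2$ and for fixed, sufficiently large $k$. At all resolutions $n^{-1/d}\ll\gamma\ll n$, the maximal modularity and the effective number of modules follow a law that is the same for all almost everywhere continuous densities. The reason is that the nearest-neighbor rule has no unit of length, so that any small piece of the sample produces nearly the same network. Modularity selects a scale at which it sees only such pieces. For these networks, the concern of Ref.~\cite{FB} that the optimum may be unrelated to the real communities takes the form of a limit theorem.

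Several questions remain. The value of $k_0(d)$ given by our proof is large, and we expect the results to hold whenever $\cG$ percolates. We have not computed $\sigma$ or $\kappa$, and we have not treated weighted links. The density may well influence corrections of lower order. Finally, our statements concern optimal and near-optimal partitions, and it is not known whether the heuristics used in practice come this close to the optimum.

\end{document}
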